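# A Short Proof of the Partial Optimal Transport Bounds for Partial Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial domain adaptation (PDA), a predictor trained with labeled source data is deployed on a target domain that contains only some of the source classes. Naram et al. (2025) bounded its empirical target loss using a partial Wasserstein distance and a source loss weighted by the transport plan. They obtained a feature-based bound and a joint distribution-based bound, each by its own argument. We derive both, with the original assumptions and constants, from one lemma whose proof consists of two elementary inequalities. The lemma holds for every nonnegative weight matrix and relies on no external result.

## 1. Introduction

When some source classes are absent from the target domain, aligning all source samples with the target samples can harm a predictor (Cao et al., 2018). Partial optimal transport offers a remedy, since it may leave samples unmatched. Naram et al. (2025) justified this approach through two main theorems, which underlie their PAC-Bayes guarantees and their algorithm WARMPOT.

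In this note, we give a single short proof of both theorems. We pair a target sample with any source sample, and travel from the target prediction to the target label *by way of the source label*. The length of this path is at most the joint feature-label cost plus two errors of a reference classifier. We then sum over pairs, charging one unit of loss per unit of uncovered target mass. This gives the joint distribution-based bound. Splitting the first step of the path in two gives the feature-based bound.

**Contributions.** Our proof:

- obtains the feature-based bound from the estimate behind the joint one, so that only one argument is needed;
- bounds the target loss directly, without estimating differences of losses or of risks;
- produces the total variation term in the same line as the transport term, without a separate change of measure.

The theorems are due to Naram et al. (2025). Our contribution is the derivation, which is given in full in Appendices A–C.

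## 2. Related Work

The use of a reference hypothesis that is accurate on both domains goes back to Ben-David et al. (2006), and Mansour et al. (2009) treated general losses satisfying the triangle inequality. Redko et al. (2017) and Shen et al. (2018) proved Wasserstein versions of such bounds, the latter through Kantorovich–Rubinstein duality. Courty et al. (2017) introduced the joint cost used below, which compares target predictions with source labels. Koç et al. (2025) applied the triangle inequality for a metric loss under a coupling, as we do, with a cost involving the true target labels. Bounds with an inflated source distribution were studied by Wu et al. (2019) and Dhouib & Maghsudi (2022).

The closest work is Naram et al. (2025), which contains the only earlier proofs of the two theorems that we know of. Their feature-based proof has three stages: a two-sided estimate on differences of losses (Lemma A.4), a lower bound on the transport cost, and a change of measure taken from Ohnishi & Honorio (2021). Their joint proof reuses the last stage but otherwise starts afresh. Following Courty et al. (2017), it adds and subtracts a reference risk and controls the resulting difference with the reverse triangle inequality.

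The triangle inequalities that we use are implicit in those arguments. Moreover, for the normalized optimal joint plan, our Lemma 3.4 appears as an intermediate inequality in their Appendix C. We observe that this inequality has a two-line proof valid for any weight matrix, and that it then implies the feature-based theorem too.

## 3. Theoretical Results

Section 3.1 fixes the notation. Section 3.2 states the two theorems and the lemma from which they follow, and Section 3.3 passes to the population loss.

### 3.1. Problem Setup

Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y\subseteq\mathbb R$ be the input and label spaces, and let $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ be a metric. Fix a source sample $\boldsymbol z=((x_i,y_i))_{i=1}^{n_s}$ and a target sample $\tilde{\boldsymbol z}=((\tilde x_j,\tilde y_j))_{j=1}^{n_t}$. The learner does not observe the target labels.

A hypothesis $w=g\circ f$ consists of a feature extractor $f$ and a classifier $g$ from a class $\mathcal G$. We abbreviate

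$$u_i=f(x_i),\qquad v_j=f(\tilde x_j),\qquad d_{ij}=\|u_i-v_j\|.$$

The quantity to be bounded is the empirical target loss

$$L_{\tilde{\boldsymbol z}}(w)=\frac1{n_t}\sum_{j}\ell(g(v_j),\tilde y_j).\tag{1}$$

We call a classifier $h$ *$\kappa$-Lipschitz with respect to $\ell$* if $\ell(h(u),h(v))\le\kappa\|u-v\|$ for all $u,v$.

**Definition 3.1** (Caffarelli & McCann, 2010; Figalli, 2010). Let $\alpha,\beta\in(0,1]$. A *plan* is a nonnegative $n_s\times n_t$ matrix with total mass $\alpha$, row sums at most $1/(\beta n_s)$, and column sums at most $1/n_t$. For empirical distributions $P$ and $Q$ on $n_s$ and $n_t$ points, with pairwise costs $c_{ij}$, the partial Wasserstein distance is

$$\mathbb{PW}_\alpha\big(\tfrac1\beta P,Q\big)=\min_{\text{plans }\Pi}\ \sum_{i,j}\Pi_{ij}c_{ij}.\tag{2}$$

The minimum exists because the plans form a compact set containing the constant matrix with entries $\alpha/(n_sn_t)$. Points may repeat, since merging or evenly splitting repeated atoms preserves feasibility and cost.

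For a nonnegative $n_s\times n_t$ matrix $M$, the weighted source and target losses of a classifier $h$ are

$$S_M(h)=\sum_{i,j}M_{ij}\,\ell(h(u_i),y_i),\qquad T_M(h)=\sum_{i,j}M_{ij}\,\ell(h(v_j),\tilde y_j).\tag{3}$$

Finally, $t_+=\max\{t,0\}$.

### 3.2. Bounds on the Empirical Target Loss

The next two statements carry the same numbers as in Naram et al. (2025). We write infima over $\mathcal G$, so that no minimizing classifier needs to exist.

**Theorem 3.2** (Feature-based bound). *Suppose that every classifier in $\mathcal G$ is $\gamma$-Lipschitz with respect to $\ell$. Fix a hypothesis $w=g\circ f$ and $\alpha,\beta\in(0,1]$. Denote the empirical distributions of the $u_i$ and of the $v_j$ by $P^f_{\boldsymbol s}$ and $Q^f_{\boldsymbol t}$. Let $\Pi^\star$ be any optimal plan for the cost $c_{ij}=\gamma d_{ij}$, with row sums $p_i$ and column sums $q_j$. Then*

$$L_{\tilde{\boldsymbol z}}(w)\le\sum_i\frac{p_i}{\alpha}\ell(w(x_i),y_i)+\frac2\alpha\mathbb{PW}_\alpha\big(\tfrac1\beta P^f_{\boldsymbol s},Q^f_{\boldsymbol t}\big)+\frac12\sum_j\Big|\frac1{n_t}-\frac{q_j}{\alpha}\Big|+2L_f,\tag{4}$$

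*where*

$$L_f=\inf_{h\in\mathcal G}\ \max_{(x,y)\in\boldsymbol z\cup\tilde{\boldsymbol z}}\ell(h(f(x)),y).\tag{5}$$

In the second bound, the transport cost also compares source labels with target predictions.

**Theorem 3.3** (Joint distribution-based bound). *Suppose that $\ell$ is $\zeta$-Lipschitz in each argument and that every classifier in $\mathcal G$ is $\gamma$-Lipschitz for the Euclidean distance. Fix a hypothesis $w=g\circ f$ and $\alpha,\beta\in(0,1]$. Denote the empirical distributions of the pairs $(u_i,y_i)$ and $(v_j,g(v_j))$ by $P^f_{\boldsymbol z}$ and $Q^w_{\boldsymbol t}$. Let $\hat\Pi^\star$ be any optimal plan for the cost $c_{ij}=\zeta\gamma d_{ij}+\ell(y_i,g(v_j))$, with row sums $\hat p_i$ and column sums $\hat q_j$. Then*

$$L_{\tilde{\boldsymbol z}}(w)\le\sum_i\frac{\hat p_i}{\alpha}\ell(w(x_i),y_i)+\frac1\alpha\mathbb{PW}_\alpha\big(\tfrac1\beta P^f_{\boldsymbol z},Q^w_{\boldsymbol t}\big)+\frac12\sum_j\Big|\frac1{n_t}-\frac{\hat q_j}{\alpha}\Big|+\hat L_f,\tag{6}$$

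*where, with $M=\hat\Pi^\star/\alpha$,*

$$\hat L_f=\inf_{\mathcal G}T_M+\Xi,\qquad \Xi=\inf_{\mathcal G}(S_M+T_M)-\inf_{\mathcal G}S_M-\inf_{\mathcal G}T_M.\tag{7}$$

Both theorems follow by inserting the normalized optimal plan into the next lemma.

**Lemma 3.4.** *Let $w=g\circ f$, let $h$ be $\kappa$-Lipschitz with respect to $\ell$, and let $M$ be any nonnegative $n_s\times n_t$ matrix, with column sums $m_j$. Then*

$$L_{\tilde{\boldsymbol z}}(w)\le\sum_{i,j}M_{ij}\big[\kappa d_{ij}+\ell(y_i,g(v_j))\big]+S_M(h)+T_M(h)+\sum_j\Big(\frac1{n_t}-m_j\Big)_+.\tag{8}$$

*If $M$ has total mass one, the last sum equals $\frac12\sum_j|1/n_t-m_j|$.*

We prove the lemma in Appendix A and deduce the theorems in Appendices B and C. The lemma uses the path

$$g(v_j)\ \to\ y_i\ \to\ h(u_i)\ \to\ h(v_j)\ \to\ \tilde y_j .$$

The first and third steps give the transport cost, while the second and fourth give the errors of $h$. For Theorem 3.2, the first step is replaced by $g(v_j)\to g(u_i)\to y_i$. This detour accounts for both the weighted source loss and the factor $2$ on the transport term in (4).

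### 3.3. PAC-Bayes Generalization Bounds

For completeness, we also recover Corollaries 3.5 and 3.6 of Naram et al. (2025). The samples $\boldsymbol Z$ and $\tilde{\boldsymbol Z}$ are now random, and the target pairs are drawn independently from $Q_{\tilde Z}$. The population target loss is $L_{Q_{\tilde Z}}(w)=\mathbb E_{Q_{\tilde Z}}[\ell(w(X),Y)]$. As usual, the quantities being integrated are taken to be measurable.

**Corollary 3.5.** *Under the assumptions of Theorem 3.2 or Theorem 3.3, let $R(w)$ be the right-hand side of (4) or (6), respectively. Fix a prior $\pi$ on the hypotheses, $\lambda>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every posterior $\rho$ satisfies*

$$\mathbb E_{\rho}[L_{Q_{\tilde Z}}(W)]\le\mathbb E_{\rho}[R(W)]+\frac{\lambda}{8n_t}+\frac{D_{\rm KL}(\rho\,\|\,\pi)+\log\frac1\delta}{\lambda}.\tag{9}$$

Appendix D gives the argument, which is standard (Catoni, 2007; Alquier, 2024) and for which we claim no novelty.

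## 4. Implications for WARMPOT

WARMPOT aligns the domains using the joint cost. Lemma 3.4 yields two remarks on this choice for metric losses. Neither is needed for the results above.

Under the assumptions of Theorem 3.2, define for each plan $\Pi$

$$J(\Pi)=\sum_{i,j}\Pi_{ij}\big[\gamma d_{ij}+\ell(y_i,g(v_j))\big],\qquad \Lambda(\Pi)=\inf_{\mathcal G}(S_\Pi+T_\Pi).$$

- **The plan need not be normalized.** The column sums of $\Pi$ are at most $1/n_t$ and add up to $\alpha$. Hence, taking $M=\Pi$ in (8) gives
$$L_{\tilde{\boldsymbol z}}(w)\le J(\Pi)+\Lambda(\Pi)+1-\alpha.\tag{10}$$
This bound has no factor $1/\alpha$ and holds for every plan, including entropically regularized ones.

- **For $\alpha=1$, the joint cost is never worse.** If $\Pi$ minimizes $J$, the right-hand side of (10) is at most that of (4). Indeed, $J(\Pi)\le J(\Pi^\star)$, which by (13) below is at most the sum of the first two terms of (4). Also, $\Lambda(\Pi)\le 2L_f$ because $\Pi$ has total mass one.

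## 5. Conclusion

The two PDA bounds of Naram et al. (2025) are weighted sums of one pointwise inequality, and they differ by a single detour in the underlying path. In their proof, optimality of the plan serves only to identify a sum with the partial Wasserstein distance. Lemma 3.4 can therefore be applied without change to other ways of matching source and target samples.

## A. Proof of Lemma 3.4

Write $a_j=\ell(g(v_j),\tilde y_j)$. For all $i$ and $j$,

$$a_j\le \ell(g(v_j),y_i)+\ell(y_i,h(u_i))+\kappa d_{ij}+\ell(h(v_j),\tilde y_j)=:D_{ij},\tag{11}$$

and therefore

$$\frac{a_j}{n_t}=\sum_iM_{ij}a_j+\Big(\frac1{n_t}-m_j\Big)a_j\le\sum_iM_{ij}D_{ij}+\Big(\frac1{n_t}-m_j\Big)_+.\tag{12}$$

Here, (11) is the triangle inequality combined with $\ell(h(u_i),h(v_j))\le\kappa d_{ij}$, and (12) uses $M_{ij}\ge0$ and $0\le a_j\le1$. Summing (12) over $j$ gives (8).

If $M$ has total mass one, the numbers $1/n_t-m_j$ sum to zero, so the last claim follows from $t_+=(|t|+t)/2$. ∎

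## B. Proof of Theorem 3.2

Apply Lemma 3.4 with $h\in\mathcal G$, $\kappa=\gamma$, and $M=\Pi^\star/\alpha$, which has total mass one. Since $g$ is $\gamma$-Lipschitz with respect to $\ell$, the triangle inequality gives $\ell(y_i,g(v_j))\le\ell(y_i,g(u_i))+\gamma d_{ij}$. Thus,

$$\sum_{i,j}M_{ij}\big[\gamma d_{ij}+\ell(y_i,g(v_j))\big]\le\sum_i\frac{p_i}{\alpha}\ell(w(x_i),y_i)+\frac2\alpha\mathbb{PW}_\alpha\big(\tfrac1\beta P^f_{\boldsymbol s},Q^f_{\boldsymbol t}\big).\tag{13}$$

Each of $S_M(h)$ and $T_M(h)$ is an average of losses of $h$, and so is at most the maximum in (5). Taking the infimum over $h$ in (8) gives (4). ∎

## C. Proof of Theorem 3.3

Every $h\in\mathcal G$ is $\zeta\gamma$-Lipschitz with respect to $\ell$, because

$$\ell(h(u),h(v))\le\ell(h(v),h(v))+\zeta|h(u)-h(v)|\le\zeta\gamma\|u-v\|.$$

Apply Lemma 3.4 with $\kappa=\zeta\gamma$ and $M=\hat\Pi^\star/\alpha$. The first and last sums in (8) are then exactly the second and third terms of (6). For the remaining terms, (7) and $g\in\mathcal G$ give

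$$\inf_{\mathcal G}(S_M+T_M)=\hat L_f+\inf_{\mathcal G}S_M\le\hat L_f+S_M(g).$$

Since $S_M(g)$ is the first term of (6), the proof is complete. ∎

## D. Proof of Corollary 3.5

Let $\Delta(w)=L_{Q_{\tilde Z}}(w)-L_{\tilde{\boldsymbol Z}}(w)$. Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E[e^{t(\mathbb EU-U)}]\le e^{t^2/8}$ for every $[0,1]$-valued random variable $U$ and every real $t$. By independence, $\mathbb E[e^{\lambda\Delta(w)}]\le e^{\lambda^2/(8n_t)}$ for each fixed $w$. Tonelli's theorem and Markov's inequality now show that, with probability at least $1-\delta$,

$$\log\mathbb E_\pi[e^{\lambda\Delta(W)}]\le\frac{\lambda^2}{8n_t}+\log\frac1\delta.\tag{14}$$

If $D_{\rm KL}(\rho\,\|\,\pi)=\infty$, then (9) is trivial. Otherwise, let $r=d\rho/d\pi$. By Jensen's inequality,

$$\lambda\,\mathbb E_\rho[\Delta(W)]-D_{\rm KL}(\rho\,\|\,\pi)=\mathbb E_\rho\Big[\log\frac{e^{\lambda\Delta(W)}}{r(W)}\Big]\le\log\mathbb E_\pi[e^{\lambda\Delta(W)}].\tag{15}$$

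Combining (14) and (15) with the pointwise bound $L_{\tilde{\boldsymbol Z}}(w)\le R(w)$ yields (9). ∎
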